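# DOUBLY LOGARITHMIC EXPECTED COMPLEXITY OF A TRUST-REGION ALGORITHM FOR RANDOMLY PERTURBED PROBLEMS ON ARBITRARY COMPACT DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Martínez and Santos proved that weakly regular limit points of their trust-region algorithm, with exact Hessians and global solutions of the subproblems, are second-order stationary. We remove weak regularity and then strengthen the conclusion for problems with random data. Let the domain be any compact set, let the Hessian be Lipschitz and the radii bounded, and add a linear term to the objective. For almost every such term, every run converges quadratically to a local minimizer with quadratic growth. For a Gaussian term, the expected number of subproblems needed to come within ε of such a point, from the worst starting point, is O(log log(1/ε)). The constant depends on the dimension, the noise, the Lipschitz constants and the algorithmic parameters, but on the domain only through its diameter. The bound holds in $L^q$ for every $q<2$ and can fail for every $q>2$. It also covers least-squares regularization with noisy data when the forward map is bi-Lipschitz on the domain.*

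Keywords: Trust-region methods, Regularization, Arbitrary domains, Quadratic growth, Smoothed complexity.

**Résumé.** – *Nous étudions l'algorithme de région de confiance de Martínez et Santos sur un compact quelconque, avec hessiens exacts et lipschitziens, rayons bornés et résolution globale des sous-problèmes. Après une perturbation linéaire gaussienne, il converge presque sûrement et quadratiquement vers un minimum local. À dimension et bruit fixés, le nombre moyen de sous-problèmes nécessaires pour approcher un tel minimum à ε près est O(log log(1/ε)).*

Mots clés : Régions de confiance, régularisation, domaines arbitraires, croissance quadratique, complexité lissée.

## 1. INTRODUCTION

An ill-conditioned system $F(x)=v$, with $F:\mathbb R^n\to\mathbb R^m$ and measured data $v$, can be regularized by confining the unknown to a set $\mathcal S$ of acceptable solutions [20]. One then solves

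$$\text{Minimize } |F(x)-v|^2\quad\text{subject to } x\in\mathcal S, \tag{1}$$

where $|\cdot|$ is the Euclidean norm. Martínez and Santos [13, 14] studied a trust-region algorithm that keeps $\mathcal S$ unchanged in its subproblems. Their main second-order result [14, Theorem 3.10] says that a limit point is second-order stationary if it is *weakly regular*. This means that feasible arcs through the point can be approximated in $C^3$ by feasible arcs through nearby feasible points. They obtain quadratic convergence when, in addition, the constraint gradients are independent and the second-order sufficient conditions hold [14, Theorem 3.11].

Second-order stationarity does not imply minimality, even on the simplest domains. For example, consider

$$\text{Minimize } x^3\quad\text{subject to } -1\le x\le 1. \tag{2}$$

From a small $x_0>0$ the algorithm generates $x_k=2^{-k}x_0$, which converges linearly to an inflection point. However, the data in (1) are noisy, and it is natural to ask what happens for typical data. Up to a constant, (1) has the form

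$$\text{Minimize } f_v(x)\equiv f(x)-v^TG(x)\quad\text{subject to } x\in\mathcal S, \tag{3}$$

with $f=|F|^2$ and $G=2F$. The choice $G(x)=x$ gives the linear perturbations of an arbitrary objective.

Several later works bear on this question. Olikier and Waldspurger [17] and Pauwels [18] proved strong first-order stationarity of the limit points of projected gradient methods on any closed set. Cartis, Gould and Toint [5] obtained sharp worst-case bounds for approximate necessary conditions of any order on general closed sets. These bounds are powers of $1/\varepsilon$. Goyens and Royer [10] obtained much smaller bounds for trust-region methods on manifolds. They assume a quantitative strict saddle property, whose parameters enter the bounds.

Concerning perturbed problems, Drusvyatskiy, Ioffe and Lewis [8] showed that the local minimizers of a generic linear perturbation of a semi-algebraic problem have quadratic growth. *See* [9] for generic nondegeneracy of convex and lower-$C^2$ functions, and [7] for convergence to local minimizers of generic regular semi-algebraic problems. These genericity statements do not bound the expected cost of an algorithm. Such bounds are the subject of smoothed analysis [19]. Cortild and Cartis [6] recently obtained some for gradient and cubic Newton methods, using quadratic perturbations and structural hypotheses such as radial monotonicity.

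In this paper we study the algorithm of [14] with exact Hessians and, as in that work, global solutions of the subproblems. We first show that weak regularity can be dropped: the conclusion of [14, Theorem 3.10] holds on every closed set when the Hessian is locally Lipschitz.

Our main result, Theorem 4.5, concerns (3). We assume that $\mathcal S$ is compact, the second derivatives of $f$ and $G$ are Lipschitz, $G$ is bi-Lipschitz on $\mathcal S$, and the trust-region radii are bounded. Then, for almost every $v$, every run converges quadratically to a local minimizer with quadratic growth. Moreover, every run comes within $\varepsilon\le1/4$ of such a minimizer after at most

$$W(v)\,\log_2\log_2(1/\varepsilon)$$

subproblems, where

$$\int_{|v|\le R}W(v)^q\,dv\le CR^m\qquad(1\le q<2,\ R\ge1).$$

No constraint qualification, convexity, semi-algebraicity or second-order condition is assumed. Both the double logarithm and the threshold $2$ are sharp. The constant $C$ depends on $m$, and we do not claim that this dependence is polynomial. As in [5], the work inside a subproblem is not counted.

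Section 2 analyzes one step near a minimizer with quadratic growth. Section 3 contains the main new estimates, which count the almost critical regions of a perturbed function. Section 4 describes the algorithm and proves the convergence theorems. Section 5 gives the examples of sharpness, and Section 6 collects some final remarks.

## 2. THE LOCAL STEP

Let $\mathcal S\subset\mathbb R^n$ be closed and nonempty, let $f\in C^2(\mathbb R^n)$, and consider

$$\text{Minimize } f(x)\quad\text{subject to } x\in\mathcal S. \tag{4}$$

We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^n$ and measure derivatives in the induced norms. The model at $x$ and its error are

$$\psi_x(s)=\nabla f(x)^Ts+\tfrac12s^T\nabla^2f(x)s,\qquad \omega_x(y)=f(y)-f(x)-\psi_x(y-x).$$

If $\nabla^2f$ is $L$-Lipschitz on the segment $[x,y]$, then

$$|\omega_x(y)|\le\tfrac L6\|y-x\|^3,\qquad \|\nabla\omega_x(y)\|\le\tfrac L2\|y-x\|^2. \tag{5}$$

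DEFINITION 2.1: *A point $z\in\mathcal S$ is a* strong local minimizer *of (4) if there are $\mu,\rho>0$ such that*

$$f(y)\ge f(z)+\mu\|y-z\|^2\quad\text{for all } y\in\mathcal S\text{ with }\|y-z\|\le\rho. \tag{6}$$

The next theorem uses neither multipliers nor any property of $\mathcal S$. Its first estimate is the usual stability argument under quadratic growth (*cf.* [3, Chapter 4]).

THEOREM 2.2: *Let $\alpha\in(0,1)$. Suppose that (6) holds, that $\nabla^2f$ is $L$-Lipschitz on the convex hull of $\mathcal S$, and that*

$$4L\rho\le(1-\alpha)\mu. \tag{7}$$

*Let $x,y\in\mathcal S$ be within distance $\rho$ of $z$, with $\psi_x(y-x)\le\psi_x(z-x)$. Then*

$$\|y-z\|\le\frac{\|x-z\|^2}{2\rho}\qquad\text{and}\qquad f(y)\le f(x)+\alpha\psi_x(y-x).$$

*Proof:* Put $e=\|x-z\|$ and $e'=\|y-z\|$. Every point of $[z,y]$ is within $e+e'$ of $x$. By (5) and (6),

$$\mu e'^2\le f(y)-f(z)\le\omega_x(y)-\omega_x(z)\le\tfrac L2(e+e')^2e'\le L(e^2+e'^2)e'.$$

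Since $Le'\le\mu/2$, this gives $e'\le2Le^2/\mu\le e^2/(2\rho)$.

In particular $\|y-x\|\le3e/2$. Hence $\omega_x(y)\le Le^3\le(1-\alpha)\mu e^2/4$. On the other hand,

$$-\psi_x(y-x)\ge-\psi_x(z-x)=f(x)-f(z)+\omega_x(z)\ge\mu e^2-\tfrac L6e^3\ge\tfrac12\mu e^2.$$

Thus $\omega_x(y)\le-(1-\alpha)\psi_x(y-x)$, which is the second assertion. □

## 3. THE PERTURBED PROBLEM

This section does not involve the algorithm. Let $X\subset\mathbb R^m$ be a nonempty compact set of diameter at most $D$, let $\varphi:X\to\mathbb R$ be continuous, and put $\varphi_v(u)=\varphi(u)-v^Tu$. We write $B(u,r)$ for closed Euclidean balls and set $V=B(0,1)$. Fix

$$M>0,\qquad K\ge8M,\qquad\theta=(2M/K)^{1/2}\le\tfrac12.$$

Unless otherwise stated, $C$ denotes constants that depend only on $m,D,M,K$.

DEFINITION 3.1: *A point $u\in X$ is $r$-*critical *for $v$ if*

$$\varphi_v(u')\ge\varphi_v(u)-M\big(r^3+|u'-u|^3\big)\quad\text{for all }u'\in X. \tag{8}$$

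This property persists when $r$ increases. If $u$ is $r$-critical for $v$ and $u'$ is $r$-critical for $v'$, adding the two inequalities gives

$$(v-v')^T(u-u')\ge-2M\big(r^3+|u-u'|^3\big). \tag{9}$$

For $j\ge0$ put $r_j=2^{-j}$. Fix nested dyadic partitions of $\mathbb R^m$ into half-open cubes of *diameter* $r_j$, called cubes of level $j$. A cube of level $j$ is *critical* for $v$ if it contains a point that is $r_j$-critical for $v$. Let $A_j(v)$ be the number of such cubes. A global minimizer of $\varphi_v$ satisfies (8), so $A_j(v)\ge1$.

For a cube $Q$ of level $j$ with center $c_Q$, put $X_Q=X\cap B(c_Q,2r_j)$. We call $Q$ *good* for $v$ if there is $z_Q\in X_Q$ such that

$$\varphi_v(u)\ge\varphi_v(z_Q)+Kr_j|u-z_Q|^2\quad\text{for all }u\in X_Q. \tag{10}$$

The set of $v$ for which $Q$ is good is closed. The set of $v$ for which $Q$ is critical is the projection of a σ-compact set. Hence both sets, and the functions $A_j$, are Borel.

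We first show that, at a fine level, all critical cubes are good for most $v$. The following lemma is a contact-set estimate in the spirit of Jensen's lemma [11].

LEMMA 3.2: *Let $Y\subset X$ be a nonempty compact set contained in a ball of radius $\rho$, let $\mu>0$, and let $U$ be a ball of radius $\ell$. For all $v\in U$ outside a set of volume at most $(2m\mu\rho/\ell)\operatorname{vol}U$, there is $z\in Y$ such that*

$$\varphi_v(u)\ge\varphi_v(z)+\mu|u-z|^2\quad\text{for all }u\in Y. \tag{11}$$

*Proof:* After a translation, $Y\subset B(0,\rho)$. We may suppose $\ell>2\mu\rho$. Let $U'$ be the ball concentric with $U$ of radius $\ell-2\mu\rho$. For $a\in U'$, choose a minimizer $z$ of $\varphi(u)-\mu|u|^2-a^Tu$ on $Y$, and put $v=a+2\mu z\in U$. The identity

$$\varphi_v(u)-\mu|u-z|^2=\varphi(u)-\mu|u|^2-a^Tu-\mu|z|^2$$

shows that (11) holds.

For two such triples, minimality gives $(a-a')^T(z-z')\ge0$, and so $|v-v'|\ge|a-a'|$. Thus $U'$ is the image, under a 1-Lipschitz map, of a set of vectors $v\in U$ for which (11) holds. The closed set of all such vectors therefore has volume at least

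$$\operatorname{vol}U'=(1-2\mu\rho/\ell)^m\operatorname{vol}U\ge(1-2m\mu\rho/\ell)\operatorname{vol}U.\qquad\square$$

Summing this estimate over all cubes would lose a factor $r_j^{-m}$. We avoid the loss by means of Minty's change of variables [15].

LEMMA 3.3: *The set of $v\in V$ for which some cube of level $j$ is critical but not good has volume at most $Cr_j$.*

*Proof:* Put $r=r_j$ and $\lambda=2M\max\{1,D\}$. Let $\Gamma$ be the set of pairs $(u,v)$ such that $v\in V$ and $u$ is $r$-critical for $v$. To each pair associate $w=v+3\lambda u$. By (9), any two pairs satisfy

$$(w-w')^T(u-u')\ge2\lambda|u-u'|^2-\lambda r^2.$$

If $|w-w'|\le\lambda r$, then $2|u-u'|^2-r^2\le r|u-u'|$. Hence $|u-u'|\le r$ and $|v-v'|\le4\lambda r$.

The vectors $w$ lie in a set of diameter at most $2+3\lambda D$. It follows that $\Gamma$ is covered by at most $Cr^{-m}$ products $B(u_i,r)\times B(v_i,4\lambda r)$.

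Each ball $B(u_i,r)$ meets at most $C$ cubes $Q$ of level $j$. For each of these that meets $X$, apply Lemma 3.2 with $Y=X_Q$, $\rho=2r$, $\mu=Kr$ and $U=B(v_i,4\lambda r)$. The vectors of $U$ for which $Q$ is not good occupy a volume at most $Cr^{m+1}$. Summing over $Q$ and $i$ proves the lemma. □

A trust-region step can jump between two minimizers with nearly equal values. Part (c) of the next theorem excludes such pairs by an isolation argument (*cf.* [2]).

THEOREM 3.4: *There is a Borel function $I:V\to\{0,1,\dots,\infty\}$ with $\operatorname{vol}\{I>i\}\le C2^{-i}$ and the following property. Suppose $I(v)<\infty$, and put $r=2^{-I(v)}$ and $t=r^{m+1}$. Then there is a set $Z\subset X$ of at most $A_{I(v)}(v)$ points such that:*

(a) *$\varphi_v(u)\ge\varphi_v(z)+Kr|u-z|^2$ for all $z\in Z$ and $u\in X\cap B(z,r)$;*

(b) *if $u$ is $t$-critical for $v$, some $z\in Z$ satisfies $|u-z|\le\theta r$ and $0\le\varphi_v(u)-\varphi_v(z)\le2Mt^3$;*

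(c) *$|\varphi_v(z)-\varphi_v(z')|>3Mt^3$ for distinct $z,z'\in Z$.*

*Proof:* Fix $i$, and put $r=r_i$ and $t=r^{m+1}$. Cover $X$ by at most $Cr^{-m}$ balls of radius $r/8$ centered in $X$. For each such ball $B$ let $g_B(v)=\min_{X\cap B}\varphi_v$.

Suppose that $B$ and $B'$ are at distance at least $r/2$. Let $d$ be the unit vector pointing from the center of $B$ to that of $B'$. Then $d^T(u'-u)\ge r/2$ for all $u\in B$ and $u'\in B'$. Consequently,

$$(g_B-g_{B'})(v+\tau d)\ge(g_B-g_{B'})(v)+\tau r/2\qquad(\tau\ge0).$$

By Fubini's theorem, the set of $v\in V$ such that

$$|g_B(v)-g_{B'}(v)|\le3Mt^3 \tag{12}$$

has volume at most $Ct^3/r$.

Let $\Omega_i$ be the union of these sets, over all such pairs of balls, together with the exceptional set of Lemma 3.3 at level $i$. Then

$$\operatorname{vol}\Omega_i\le Cr^{-2m-1}t^3+Cr\le Cr.$$

Define $I(v)$ as the least $i$ with $v\notin\Omega_i$, and as $\infty$ if there is none. This gives the bound on $\operatorname{vol}\{I>i\}$.

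Now let $i=I(v)<\infty$. Every critical cube $Q$ of level $i$ is good. Let $Z$ consist of the corresponding points $z_Q$. Suppose that $u\in Q$ is $\tau$-critical with $\tau\le r$. Since $|u-z_Q|\le5r/2$ and $K\ge8M$, (10) gives

$$M|u-z_Q|^3\le\tfrac12Kr|u-z_Q|^2\le\tfrac12\big(\varphi_v(u)-\varphi_v(z_Q)\big).$$

Combining this with (8), and using (10) again, we obtain

$$0\le\varphi_v(u)-\varphi_v(z_Q)\le2M\tau^3,\qquad|u-z_Q|\le\theta r. \tag{13}$$

Taking $\tau=r$ shows that $|z_Q-c_Q|\le r$. Thus $X\cap B(z_Q,r)\subset X_Q$, and (a) follows. A $t$-critical point lies in a critical cube, so taking $\tau=t$ gives (b).

By (a), distinct points $z,z'\in Z$ are more than $r$ apart. Balls $B\ni z$ and $B'\ni z'$ of the cover are therefore at distance at least $r/2$. Again by (a), $g_B(v)=\varphi_v(z)$ and $g_{B'}(v)=\varphi_v(z')$. Since (12) fails, (c) holds. □

It remains to count the critical cubes. We begin with an estimate at a single scale. Pairing a convex body with its polar in order to count pieces is an idea familiar from polytope approximation [1].

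LEMMA 3.5: *Let $Q_0,P_0\subset\mathbb R^m$ be cubes of diameter $1$, and let $\rho=2^{-l}$ for an integer $l\ge1$. Divide $Q_0$ into cubes $Q$ of diameter $\rho$, and $P_0$ into cubes $P$ of diameter $\rho^2$. Let $\Gamma\subset Q_0\times P_0$ satisfy*

$$(v-v')^T(u-u')\ge-\rho^2\quad\text{for all }(u,v),(u',v')\in\Gamma.$$

*If $n(P)$ is the number of cubes $Q$ such that $Q\times P$ meets $\Gamma$, then*

$$\sum_Pn(P)^2\le C_0\,\rho^{-2m},$$

*where $C_0$ depends only on $m$.*

*Proof:* In this proof all constants depend only on $m$. Let $\Gamma'$ be the union of the closures of the products $Q\times P$ that meet $\Gamma$. A point of $\Gamma'$ differs from a point of $\Gamma$ by at most $\rho$ in $u$ and at most $\rho^2$ in $v$. So any two points of $\Gamma'$ satisfy

$$(v-v')^T(u-u')\ge-3\rho^2-2\rho|v-v'|. \tag{14}$$

Define

$$H(v)=v+\operatorname{conv}\{u\mid(u,v)\in\Gamma'\},\qquad H^{-1}(w)=\{v\mid w\in H(v)\}.$$

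The graph of $H$ is compact, and each nonempty $H(v)$ has nonempty interior. Inequality (14) is preserved by convex combinations in $u$ and in $u'$. Adding $|v-v'|^2$ to both sides, we get

$$(v-v')^T(w-w')\ge-4\rho^2\quad\text{for }w\in H(v),\ w'\in H(v'). \tag{15}$$

Fix $v$ with $H(v)\neq\emptyset$. By John's theorem [12], there are a point $c$ and an ellipsoid $E$ centered at $0$ such that $c+E\subset H(v)\subset c+mE$. Let $w\in c+\frac12E$ and $v'\in H^{-1}(w)$. For every $a\in E$ we have $w+a/2\in H(v)$, so (15) gives $(v'-v)^Ta\le8\rho^2$. Hence

$$H^{-1}(w)\subset v+8\rho^2E^\circ,$$

where $E^\circ$ is the polar ellipsoid. The product $\operatorname{vol}E\cdot\operatorname{vol}E^\circ$ depends only on $m$. Therefore

$$\operatorname{vol}H(v)\cdot\operatorname{vol}H^{-1}(w)\le C\rho^{2m}\quad\text{for all }w\in c+\tfrac12E.$$

The set $c+\frac12E$ fills at least the fraction $(2m)^{-m}$ of $H(v)$. With the convention $1/0=\infty$, it follows that

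$$\big(\operatorname{vol}H(v)\big)^2\le C\rho^{2m}\int_{H(v)}\frac{dw}{\operatorname{vol}H^{-1}(w)}.$$

Integrate in $v$ and apply Tonelli's theorem. For fixed $w$, the variable $v$ ranges over $H^{-1}(w)$. The inner integral is thus $1$ if this set has positive volume, and $0$ otherwise. Since $w$ ranges in a set of diameter at most $2$,

$$\int\big(\operatorname{vol}H(v)\big)^2dv\le C\rho^{2m}.$$

Finally, $\operatorname{vol}H(v)\ge n(P)(\rho/\sqrt m)^m$ for $v\in P$, and $\operatorname{vol}P=(\rho^2/\sqrt m)^m$. Substitution gives the result. □

We now iterate this estimate over the scales, in the manner of quantitative Sard theory [21]. The point is that $C_0$ does not depend on $\rho$.

THEOREM 3.6: *For every $\eta>0$ there is $C_\eta$, depending only on $\eta,m,D,M$, such that*

$$\int_VA_j(v)^2\,dv\le C_\eta2^{\eta j}\qquad(j\ge0).$$

*Proof:* Choose an integer $l\ge1$ with $C_0\le2^{\eta l}$. Put $\rho=2^{-l}$ and $\lambda=4M/\rho^2$. At stage $i\ge0$ we use the cubes $Q$ of level $li$, whose diameter is $\rho^i$. In the variable $v$ we use nested partitions into cubes $P$ of diameter $\lambda\rho^{2i}$.

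Call $Q\times P$ *active* if it contains a pair $(u,v)$ such that $v\in V$ and $u$ is $\rho^i$-critical for $v$. Let $N_i(P)$ be the number of $Q$ for which $Q\times P$ is active, and put

$$\Sigma_i=\sum_PN_i(P)^2\operatorname{vol}P.$$

Then $\Sigma_0\le C_\eta$ and $\int_VA_{li}^2\le\Sigma_i$.

Every active product of stage $i+1$ lies in an active product $Q\times P$ of stage $i$. By (9), the $\rho^{i+1}$-critical pairs in $Q\times P$ satisfy

$$(v-v')^T(u-u')\ge-4M\rho^{3i}.$$

Divide $u$ by $\rho^i$ and $v$ by $\lambda\rho^{2i}$. The right side becomes $-\rho^2$, so Lemma 3.5 applies. For a cube $P'\subset P$ of stage $i+1$, let $n_Q(P')$ count the active products $Q'\times P'$ with $Q'\subset Q$. The lemma gives $\sum_{P'\subset P}n_Q(P')^2\le C_0\rho^{-2m}$.

Now $N_{i+1}(P')=\sum_Qn_Q(P')$, a sum of $N_i(P)$ terms. By the Cauchy–Schwarz inequality,

$$\sum_{P'\subset P}N_{i+1}(P')^2\le N_i(P)\sum_Q\sum_{P'\subset P}n_Q(P')^2\le C_0\rho^{-2m}N_i(P)^2.$$

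Since $\operatorname{vol}P'=\rho^{2m}\operatorname{vol}P$, we obtain $\Sigma_{i+1}\le C_0\Sigma_i\le2^{\eta l}\Sigma_i$. This proves the assertion for $j=li$.

For $li<j<l(i+1)$, the ancestors of a critical cube are critical, so $A_j\le2^{ml}A_{li}$. □

COROLLARY 3.7: *Put $J=(m+1)I$ and*

$$T(v)=\big(J(v)+1\big)\sum_{j=0}^{J(v)}A_j(v). \tag{16}$$

*For $1\le q<2$, the integral $\int_VT^q$ is bounded by a constant that depends only on $q,m,D,M,K$.*

*Proof:* Here constants may depend on $q$. Define $p<\infty$ by $1/q=1/2+1/p$. Theorem 3.4 gives $\operatorname{vol}\{J\ge j\}\le C2^{-j/(m+1)}$. Hence there is $c>0$, depending only on $m$ and $q$, such that

$$\|(J+1)\mathbf 1_{\{J\ge j\}}\|_{L^p(V)}\le C2^{-cj}.$$

The inequalities of Minkowski and Hölder, and Theorem 3.6 with $\eta=c$, yield

$$\|T\|_{L^q(V)}\le\sum_{j\ge0}\|A_j\|_{L^2(V)}\,\|(J+1)\mathbf 1_{\{J\ge j\}}\|_{L^p(V)}\le C\sum_{j\ge0}2^{-cj/2}.\qquad\square$$

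## 4. THE TRUST-REGION METHOD

The following is Algorithm 3.1 of [14] with exact Hessians, written for problem (4). We abbreviate $\psi_{x_k}$ to $\psi_k$.

ALGORITHM 4.1: Fix $0<\sigma_1<\sigma_2<1$, $\alpha\in(0,1)$, $\Delta_{\min}>0$ and $x_0\in\mathcal S$. Iteration $k$ consists of the following steps.

STEP 1: Choose $\Delta^k\ge\Delta_{\min}$ and set $\Delta=\Delta^k$.

STEP 2: Find a global solution $s$ of

$$\text{Minimize }\psi_k(s)\quad\text{subject to }x_k+s\in\mathcal S,\ \|s\|\le\Delta. \tag{17}$$

Stop if $\psi_k(s)=0$.

STEP 3: Accept $x_{k+1}=x_k+s$ if

$$f(x_k+s)\le f(x_k)+\alpha\psi_k(s). \tag{18}$$

If not, replace $\Delta$ by a number in $[\sigma_1\|s\|,\sigma_2\Delta]$ and return to Step 2.

A *run* is an execution of the algorithm with any admissible choices of $x_0$, of the radii and of the solutions of (17). If iteration $k$ stops or never ends, we put $x_l=x_k$ for $l>k$ and regard the later iterations as repetitions of iteration $k$. Every run thus gives an infinite sequence, and

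$$\delta_k\equiv f(x_k)-f(x_{k+1})\ge0.$$

The first lemma gives a comparison inequality of the kind known for cubic regularization [16]. Here it results from the requirement $\Delta^k\ge\Delta_{\min}$.

LEMMA 4.2: *Suppose that $\nabla^2f$ is $L$-Lipschitz on a convex set that contains all points of $\mathcal S$ within distance $\Delta_{\min}/\sigma_1$ of $x_k$. Put*

$$M_0=\frac L6\Big(1+\frac1{(1-\alpha)\sigma_1^3}\Big).$$

*Then, for all $y\in\mathcal S$ with $\|y-x_k\|\le\Delta_{\min}$,*

$$\delta_k\ge\alpha\big[f(x_k)-f(y)-M_0\|y-x_k\|^3\big]. \tag{19}$$

*Proof:* Let $d=\|y-x_k\|$, and let $b$ be the bracket in (19). We may suppose $b>0$, so that $d>0$. If $\Delta\ge d$, then $y-x_k$ is feasible for (17). By (5), the solution $s$ satisfies

$$-\psi_k(s)\ge-\psi_k(y-x_k)\ge b+\frac{Ld^3}{6(1-\alpha)\sigma_1^3}. \tag{20}$$

In particular, the algorithm does not stop. If also $\|s\|\le d/\sigma_1$, then (5) and (20) give $\omega_{x_k}(x_k+s)\le-(1-\alpha)\psi_k(s)$, which is (18). So a rejected step is longer than $d/\sigma_1$, and the next radius exceeds $d$.

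The first radius is at least $d$, and therefore all radii are at least $d$. They decrease geometrically, so some step is accepted. By (18) and (20), $\delta_k\ge\alpha b$. □

This already removes weak regularity from [14, Theorem 3.10]. The resulting inequality is a second-order counterpart of those in [17, 18].

THEOREM 4.3: *Let $\mathcal S$ be closed, let $\nabla^2f$ be locally Lipschitz, and let $x_*$ be a limit point of a run. Then there is $M_0$ such that*

$$f(y)\ge f(x_*)-M_0\|y-x_*\|^3\quad\text{for all }y\in\mathcal S\text{ with }\|y-x_*\|<\Delta_{\min}. \tag{21}$$

*In particular, $(f\circ\gamma)'(0)=0$ and $(f\circ\gamma)''(0)\ge0$ for every $C^2$ arc $\gamma:[-b,b]\to\mathcal S$ with $b>0$ and $\gamma(0)=x_*$.*

*Proof:* The sequence $f(x_k)$ is nonincreasing and has a convergent subsequence, so $\delta_k\to0$. Let $L$ be a Lipschitz constant of $\nabla^2f$ on the ball of radius $1+\Delta_{\min}/\sigma_1$ about $x_*$. Passing to the limit in (19), along a subsequence that converges to $x_*$, gives (21). Along an arc, (21) gives $f(\gamma(t))-f(\gamma(0))\ge-O(|t|^3)$, and the last assertion follows. □

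We next apply Theorem 2.2 to a whole iteration.

LEMMA 4.4: *Suppose that (6) and (7) hold, and that $\nabla^2f$ is $L$-Lipschitz on the convex hull of $\mathcal S$. Put $d=\min\{\Delta_{\min},\sigma_1\rho/2\}$ and assume $\|x_k-z\|\le d$. Then all radii tried at iteration $k$ are at least $d$. If, moreover, $\|x_{k+1}-z\|\le\rho$, then*

$$\|x_{k+1}-z\|\le\|x_k-z\|^2/(2\rho). \tag{22}$$

*Proof:* If $\Delta\ge d$, the solution of (17) satisfies $\psi_k(s)\le\psi_k(z-x_k)$. By Theorem 2.2, it can be rejected only if $\|x_k+s-z\|>\rho$. In that case $\|s\|>\rho/2$, and the next radius is again at least $d$. This proves the first assertion and shows that the iteration ends.

Whether it accepts a step or stops, $x_{k+1}-x_k$ solves the last subproblem. Theorem 2.2 then gives (22). □

**General Assumptions.** For problem (3) we assume that there are constants $D,L>0$, $\kappa\ge1$ and $\Delta_{\max}$ with the following properties.

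(A1) $\mathcal S$ is nonempty and compact, with diameter at most $D$.

(A2) $f$ and $G$ are of class $C^2$. For $0\le\tau\le1$ and $|v|\le1$, the function $\tau f-v^TG$ and its Hessian are $L$-Lipschitz on the convex hull of $\mathcal S$.

(A3) $\kappa^{-1}\|x-y\|\le|G(x)-G(y)|\le\kappa\|x-y\|$ for all $x,y\in\mathcal S$.

(A4) Only runs with $\Delta^k\le\Delta_{\max}$ for all $k$ are considered.

Under (A1), condition (A2) holds for some $L$ whenever $f$ and $G$ are of class $C^3$. Condition (A3) holds for $G(x)=x$. By compactness, it also holds for problem (1) if $F$ is injective on $\mathcal S$ and $F'(x)$ has rank $n$ at every $x\in\mathcal S$.

We can now state the main result.

THEOREM 4.5: *Under the General Assumptions there is a Borel function $W:\mathbb R^m\to[1,\infty]$, finite almost everywhere, with the following properties. If $W(v)<\infty$, there is a set $\mathcal Z(v)$ of at most $W(v)$ strong local minimizers of (3) such that, for every run of Algorithm 4.1 on (3):*

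(a) *the sequence $\{x_k\}$ converges to a point $x_*\in\mathcal Z(v)$, and $\|x_{k+1}-x_*\|\le c\|x_k-x_*\|^2$ for some $c>0$ and all large $k$;*

(b) *for every $\varepsilon\in(0,1/4]$, the total number of subproblems solved in the iterations $k$ with $\operatorname{dist}(x_k,\mathcal Z(v))>\varepsilon$ is at most*

$$W(v)\log_2\log_2(1/\varepsilon).$$

*Moreover, for $1\le q<2$ and $R\ge1$,*

$$\int_{|v|\le R}W(v)^q\,dv\le CR^m, \tag{23}$$

*where $C$ depends only on $q,m,D,L,\kappa,\alpha,\sigma_1,\sigma_2,\Delta_{\min}$ and $\Delta_{\max}$.*

*Proof:* We first treat $v\in V$. The constants $C$ depend only on the listed quantities, and $q$ enters only through Corollary 3.7.

*Choice of the constants.* Let $X=G(\mathcal S)$, a compact set of diameter at most $\kappa D$. By (A3), the formula $\varphi(G(x))=f(x)$ defines a continuous function on $X$, and $\varphi_v(G(x))=f_v(x)$. With $M_0$ as in Lemma 4.2, put

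$$M=\kappa^3\max\{M_0,\ L/\Delta_{\min}^2\}.$$

Choose $K\ge8M$ so large that, with $\theta=(2M/K)^{1/2}$,

$$4L\kappa\le(1-\alpha)K,\qquad\kappa\theta\le\min\{\Delta_{\min},\ \sigma_1/(2\kappa)\}. \tag{24}$$

We apply Section 3 with these data. Fix $v$ with $I(v)<\infty$, and let $r$, $t$ and $Z$ be given by Theorem 3.4. Thus $t=r_J$, where $J=J(v)$. Let $\mathcal Z(v)$ be the set of $z\in\mathcal S$ with $G(z)\in Z$. By Theorem 3.4(a) and (A3), each $z\in\mathcal Z(v)$ satisfies (6) for $f_v$, with

$$\rho=r/\kappa\le1,\qquad\mu=Kr/\kappa^2.$$

The first inequality in (24) gives (7).

Consider any run, and put $u_k=G(x_k)$ and $\delta_k=f_v(x_k)-f_v(x_{k+1})$. For all $y\in\mathcal S$ we have

$$f_v(y)\ge f_v(x_k)-\delta_k/\alpha-M|G(y)-u_k|^3.$$

If $\|y-x_k\|\le\Delta_{\min}$, this follows from Lemma 4.2. Otherwise it follows from

$$f_v(x_k)-f_v(y)\le L\|y-x_k\|\le L\Delta_{\min}^{-2}\|y-x_k\|^3.$$

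Hence, for every $\tau>0$,

$$\delta_k\le\alpha M\tau^3\quad\Longrightarrow\quad u_k\text{ is }\tau\text{-critical for }v. \tag{25}$$

Call iteration $k$ *large* if $\delta_k>\alpha Mt^3$, and *small* otherwise. Write $A=\sum_{j=0}^JA_j(v)\ge1$.

*The large iterations.* Since $\sum_k\delta_k\le LD$, at most $LD/(\alpha M)$ iterations have $\delta_k>\alpha M$. Every other large iteration satisfies

$$\alpha Mr_j^3/8<\delta_k\le\alpha Mr_j^3 \tag{26}$$

for some $j$ with $0\le j<J$. By (25), $u_k$ is then $r_j$-critical, so it lies in one of the $A_j(v)$ critical cubes of level $j$.

Suppose that $k_1<\dots<k_l$ satisfy (26) and that $u_{k_1},\dots,u_{k_l}$ lie in the same cube. By monotonicity and by (8) at $u_{k_1}$,

$$(l-1)\alpha Mr_j^3/8\le f_v(x_{k_1})-f_v(x_{k_l})\le2Mr_j^3.$$

So $l\le1+16/\alpha$. Consequently, there are at most $CA$ large iterations.

*The small iterations.* The small iterations form at most $CA$ maximal blocks of consecutive indices, and the last block is infinite. If $k$ is small, (25) and Theorem 3.4(b) provide $z_k\in\mathcal Z(v)$ such that

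$$\|x_k-z_k\|\le\kappa\theta r\le\min\{\Delta_{\min},\sigma_1\rho/2\},\qquad0\le f_v(x_k)-f_v(z_k)\le2Mt^3. \tag{27}$$

If $k$ and $k+1$ are both small, then

$$|f_v(z_k)-f_v(z_{k+1})|\le\delta_k+2Mt^3\le3Mt^3.$$

By Theorem 3.4(c), $z_{k+1}=z_k$. Thus $z_k$ is a single point $z$ throughout each block.

By (27) and Lemma 4.4, inequality (22) holds whenever $k$ and $k+1$ belong to the block. If the block starts at $k_0$, we have $\|x_{k_0}-z\|\le\rho/2$. Therefore, within the block,

$$\|x_{k_0+l}-z\|\le2\rho\,4^{-2^l}\le2^{-2^l}.$$

Applied to the last block, this and (22) prove (a).

Put $\Lambda=\log_2\log_2(1/\varepsilon)\ge1$. In each block, at most $\Lambda+1\le2\Lambda$ iterates are farther than $\varepsilon$ from $\mathcal Z(v)$. Including the large iterations, there are at most $CA\Lambda$ such iterates in the whole run.

*The rejected steps.* The $\nu$-th radius tried in an iteration is at most $\sigma_2^{\nu-1}\Delta_{\max}$. In a large iteration the last radius is at least

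$$\|x_{k+1}-x_k\|\ge\delta_k/L>\alpha M2^{-3J}/L.$$

In a small iteration all radii are at least $\min\{\Delta_{\min},\sigma_1r/(2\kappa)\}$, by (27) and Lemma 4.4. Since $r\ge2^{-J}$, every iteration solves at most $C(J+1)$ subproblems.

This proves (b) with $W=CT$, where $T$ is defined in (16) and $C\ge1$. The set $\mathcal Z(v)$ has at most $A\le W(v)$ points, and Corollary 3.7 bounds $\int_VW^q$.

*Arbitrary $v$.* Multiplying the objective by a positive number changes neither the runs nor the strong local minimizers. For $i\ge1$,

$$2^{-i}f_v=2^{-i}f-(2^{-i}v)^TG,$$

and $2^{-i}f$ satisfies (A2) with the same $L$. Let $W_i$ be the function on $V$ constructed above for $2^{-i}f$. Define $W(v)=W_i(2^{-i}v)$ for $2^{i-1}<|v|\le2^i$. The integral of $W^q$ over this shell is at most $C2^{im}$. Summation gives (23), and in particular $W$ is finite almost everywhere. □

By (b), every run produces an iterate within $\varepsilon$ of a strong local minimizer after at most $W(v)\log_2\log_2(1/\varepsilon)$ subproblems. Each subproblem requires at most one new evaluation of the objective, of its gradient and of its Hessian. A run may later leave that minimizer for a better one, for instance after an increase of $\Delta^k$. This is why (b) refers to the set $\mathcal Z(v)$ and not to the limit.

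COROLLARY 4.6: *Under the General Assumptions, let $v$ be random with density at most $b(1+|v|)^{-m-1}$. Then conclusions (a) and (b) of Theorem 4.5 hold with probability one, simultaneously for all runs. For $1\le q<2$ and $\tau>0$,*

$$\mathbb E\,W(v)^q\le Cb,\qquad\operatorname{Prob}\{W(v)>\tau\}\le Cb\,\tau^{-q}.$$

*Proof:* By (23), the ball $V$ contributes at most $Cb$ to the expectation, and the shell $2^{i-1}<|v|\le2^i$ contributes at most $Cb2^{-i}$. The second bound is Markov's inequality. □

The corollary covers Gaussian data with mean $\bar v$ and covariance $\sigma^2$ times the identity. For $0<\sigma\le1$ one can take $b=c\,\sigma^{-m}$, where $c$ depends only on $m$ and $|\bar v|$. In problem (1), under the General Assumptions, the measurement noise thus supplies the perturbation, and nothing has to be added to the objective.

For convergence alone, boundedness of the run can replace compactness of the domain.

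COROLLARY 4.7: *Let $\mathcal S$ be closed, let $\nabla^2f$ be locally Lipschitz, let $G(x)=x$, and assume (A4). For almost every $v$, every bounded run converges quadratically to a strong local minimizer of (3).*

*Proof:* A run contained in $\{\|x\|\le R\}$ is also a run for the compact domain $\mathcal S_R=\{x\in\mathcal S\mid\|x\|\le R+\Delta_{\max}\}$. Near any limit point of the run, $\mathcal S_R$ coincides with $\mathcal S$. Apply Theorem 4.5 to the nonempty sets $\mathcal S_R$, $R=1,2,\dots$, and discard the union of the exceptional null sets. □

## 5. EXAMPLES

Problem (2) shows that a null set of data must be excluded in Theorem 4.5. We now show that its quantitative assertions are sharp. In both examples $n=m=1$, $G(x)=x$, $\mathcal S=[0,2]$, and the norm is the absolute value. The algorithmic parameters are arbitrary. Replacing $\mathcal S$ by $[0,2]\times\{0\}$ gives the same examples in any dimension.

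EXAMPLE 5.1: *The double logarithm cannot be improved.*

Let $f(x)=\exp(x)$ and $1\le v\le2$. The only local minimizer is $z=\ln v$. Put $d_k=x_k-z$ and start with $d_0=\min\{1,\Delta_{\min}\}$.

If $0<d_k\le d_0$, the Newton step $s=\exp(-d_k)-1$ lies in $(-d_k,0)$, so it solves (17). It is accepted because $f'''>0$ and $s<0$ make the model error negative. Hence

$$d_{k+1}=d_k-1+\exp(-d_k)\ge d_k^2/3.$$

It follows that $d_k\ge3(d_0/3)^{2^k}$. For every $v\in[1,2]$, at least

$$\log_2\log_2(1/\varepsilon)-\log_2\log_2(3/d_0)$$

iterates are farther than $\varepsilon$ from $z$.

EXAMPLE 5.2: *Estimate (23) can fail for every $q>2$, even if $f\in C^3$.*

The construction adapts the idea of the slow Newton sequences in [4]. Take a $C^\infty$ function $\beta\le0$, supported in $(-\frac12,\frac12)$, with $\beta(t)=t-1$ for $|t|\le\frac14$. Then $\int|\beta|\ge\frac12$. For $i\ge2$ put

$$h_i=2^{-i^2},\qquad a_i=h_i^2/i,\qquad\mathcal L_i=\{l\in\mathbb Z\mid2^{-i}<lh_i<2^{1-i}\}.$$

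Define $f$ by $f(0)=0$ and

$$f'(x)=\sum_{i\ge2}\ \sum_{l\in\mathcal L_i}a_i\,\beta(x/h_i-l).$$

The terms have disjoint supports, and those of index $i$ have $C^2$ norm $O(1/i)$. So the series converges in $C^2$, and $f\in C^3$. For $v>0$ the function $f_v$ is strictly decreasing, and its only local minimizer on $\mathcal S$ is $2$.

Let $h_i\le\Delta_{\min}$ and $0<v\le a_i/4$. At $x=(l+v/a_i)h_i$, with $l\in\mathcal L_i$, we have

$$f_v'(x)=-a_i,\qquad f_v''(x)=a_i/h_i.$$

The solution of (17) is therefore $s=h_i$, with model value $-a_ih_i/2$. If $l+1\in\mathcal L_i$, the actual decrease is

$$vh_i+a_ih_i\int|\beta|\ge a_ih_i/2,$$

so the step is accepted.

A run started at the first of these points visits all $2^{i^2-i}-1$ of them, and all lie in $(0,1)$. Any $W$ that satisfies Theorem 4.5(b), even for the single value $\varepsilon=1/4$, must therefore satisfy

$$\int_0^1W(v)^q\,dv\ge\frac{2^{-2i^2}}{4i}\big(2^{i^2-i}-1\big)^q$$

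for all large $i$. For $q>2$ the right side tends to infinity.

## 6. CONCLUSIONS

The second-order theorem of Martínez and Santos holds on every closed set, without weak regularity. Under the General Assumptions, and for almost all data, its conclusion improves to quadratic convergence of the whole sequence to a strong local minimizer. For Gaussian data, the number of subproblems needed to come within $\varepsilon$ of such a minimizer is $O(\log\log(1/\varepsilon))$ in $L^q$ for every $q<2$. The bound is uniform over all runs, and over all problems that share the dimension, the data distribution and the constants of the General Assumptions.

We have not decided the endpoint $q=2$. Our constants depend on $\kappa$, which is large for a severely ill-conditioned forward map, and we have not tried to optimize their dependence on $\kappa$ or on $m$. The proofs also use global solutions of (17) and the lower bound $\Delta_{\min}$ on the first radius. It would be useful to know how far these two requirements can be relaxed.
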